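# What Forward Projection Learns When Reputation Keeps Growing: A Matching Law and a Squared-Margin Rule

Claude

*Autonomous unpublished manuscript*

Q-learning with forward projection (QLFP) was proposed by Xie, Li and Lui for choosing price discounts in reputation systems. Its convergence theory needs a bounded reputation score whose values recur forever, whereas a successful seller passes most scores only once. We ask what QLFP learns on an unbounded score. We assume Poisson demand that saturates at high reputation, a fixed step size η and exploration probability ε at first visits, and ratings that are positive with probability tending to one. We prove that the Q-values diverge like the square root of the number of transactions, while the frequencies of the discounts converge. For η = 1, the greedy discount is chosen with frequency proportional to demand times margin, among the profitable discounts. For η < 1, the limiting frequencies concentrate as ε → 0 on the maximizer of demand times the *square* of the margin, when it is unique, and we find the exact exponent of concentration. For η = 1 and all ratings positive, we also compute the discounted profit in the limit of a patient seller. In that limit, with the published prices and random tie-breaking, QLFP beats Q-learning by 36% to 74% even if buyers ignore discounts.

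**CCS Concepts:** Information systems → Electronic commerce; Computing methodologies → Reinforcement learning.

**Additional Key Words and Phrases:** Reputation systems, forward projection, records, matching law

## 1 INTRODUCTION

A seller on eBay can give up margin to attract transactions and build reputation. Xie, Li and Lui [14] model this choice as a semi-Markov decision process whose state is the reputation score. Their QLFP algorithm adds one operation to Q-learning: after each update, it raises the estimates at higher scores so that the table increases with the score. They prove convergence to the optimal policy for a finite score range, and report up to 50% more profit than Q-learning.

The theorem and the experiment concern different regimes. The theorem relies on infinitely many visits to every score. In the experiment, 99.43% of the ratings are positive, so a typical score is visited once. The simulated cap of 10⁶ takes about 19,000 days to reach at the undiscounted demand rates, against a discounting horizon of 1,000 days. In this regime Q-learning almost never reuses an estimate. QLFP does, since the projection carries estimates to scores not yet visited. But it carries only the increases.

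To see the effect, suppose that every rating is positive. At full price a seller has margin 0.4 and makes 10 sales a day. With a discount she has margin 0.2 and makes 30 sales a day. The discount is better, earning 6 a day instead of 4. Our results give the following.

**Case 1 (Step size 1).** *QLFP never settles. In the long run, it prefers the discount in 60% of the transactions and the full price in 40%, whatever the positive exploration probability.*

**Case 2 (Step size 1/2).** *QLFP favors the wrong price, because $10\cdot0.4^2>30\cdot0.2^2$. It prefers the discount in a long-run fraction $\varepsilon^{\log_2(4/3)+o(1)}$ of the transactions as $\varepsilon\to0$.*

This article addresses three questions. (1) Does QLFP converge on an unbounded score? (2) Which discounts does it select? (3) Why can it beat Q-learning when scores do not recur? Under the model of Section 3, our contributions are as follows.

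- We show that QLFP is a competition between records. Its estimates diverge whenever more than half of the ratings at high scores are positive.
- When the probability of a positive rating tends to one, we prove that the discount frequencies converge, and we identify the limit through a Markov jump process.
- We solve this process for η = 1, obtaining a matching law. For η < 1 and small ε we obtain a squared-margin rule, together with a one-line correction that restores the best long-run profit rate as ε → 0.
- For η = 1 and all ratings positive, we derive the limiting discounted profit of a patient seller. It offers an explanation of the reported gain over Q-learning.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat long-run behavior and discounted profit. Section 6 evaluates the formulas, Section 7 contains the proofs, and Section 8 concludes.

## 2 RELATED WORK

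The closest work is [14], whose model and algorithm we use. Monotone projections were studied earlier by Kunnumkal and Topaloglu [9] and by Jiang and Powell [7]. All three convergence theorems concern finitely many states, each visited infinitely often. Our results do not contradict them. They describe the transient regime that those theorems leave open, and we know of no earlier description of QLFP in that regime.

Upward bias in Q-learning goes back to Thrun and Schwartz [12]. Lauer and Riedmiller [10] deliberately keep only increases of an estimate, in deterministic multi-agent problems. The max K-armed bandit [2] makes the largest observation the objective. Here the increase-only rule is a by-product of the projection, and it diverges because each record enters the target for the next one. Q-learners are known to reach high prices through interaction with competitors [1]. The high prices below arise with a single seller.

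Several ideas in our analysis are borrowed. The term "matching law" is Herrnstein's [6], and the chain behind Theorem 3 is the front item of a move-to-front list [5]. We identify limits by the occupation-measure method [8]. For η < 1, a trailing record behaves like an additive-increase multiplicative-decrease process [4], and selection by rare transitions is in the spirit of stochastic stability [3]. Related exponential functionals have left tails of order $\exp(-c\ln^2(1/x))$; see, e.g., [13]. That leading order is the same for all discounts in our problem, so we must compute the next one.

## 3 SYSTEM MODEL

### 3.1 The Market

The score takes values in $\{0,1,2,\dots\}$. The seller chooses from a set $\mathcal A$ of $K$ discounts. With price $q$ and cost $c$, discount $a$ has margin $k_a=q(1-a)-c$. The set $\mathcal P=\{a:k_a>0\}$ of profitable discounts is nonempty, and we put $\bar k=\max_a k_a$.

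At step $i=0,1,\dots$ the seller has score $s_i$ and sets a discount $a_i$. The next sale occurs after an exponential time $W_i$ of rate $\lambda(s_i,a_i)$. Given $(s_i,a_i)$, it brings an independent rating in $\{-1,0,1\}$, which is added to the score, with truncation at zero. Let $t_{i+1}=W_0+\dots+W_i$, and let $\alpha>0$ be the discounting rate. The discounted profit is
$$v=\mathbb E\sum_{i\ge0}e^{-\alpha t_{i+1}}k_{a_i}.$$

**Assumption 1.** *The rate $\lambda(s,a)$ is positive and non-decreasing in $s$, with a finite limit $\lambda_a$.*

**Assumption 2.** *A positive rating has positive probability at every $(s,a)$, and*
$$\rho\triangleq\limsup_{s\to\infty}\max_a\mathbb P[\text{rating}\ne1\mid s,a]<1/2.$$

Both parametric rating models of [14], its Equations (1) and (5), have $\rho=0$. Its empirical eBay ratings have $\rho=0.0057$.

### 3.2 The QLFP Algorithm

The table starts at a constant $q_0\ge0$. At step $i$, the seller picks a uniformly random discount with probability $\varepsilon_i$, and otherwise a maximizer of $Q(s_i,\cdot)$. With $D_i=e^{-\alpha W_i}$, she then sets
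$$Q(s_i,a_i)\leftarrow(1-\eta_i)Q(s_i,a_i)+\eta_iD_i\Big(k_{a_i}+\max_bQ(s_{i+1},b)\Big).$$
If the new value is non-negative, she replaces $Q(j,a_i)$ by $\max_{s_i\le l\le j}Q(l,a_i)$ for every $j>s_i$. This is the forward projection. Q-learning omits it.

**Assumption 3.** *The parameters $\varepsilon_i,\eta_i\in[0,1]$ are chosen before the sale. At the first visit to a score they equal constants $\varepsilon,\eta\in(0,1]$.*

The visit-count schedules in [14] satisfy this assumption. They give $(\eta,\varepsilon)=(1,0.1)$ if the counts exclude the current visit, and $(1/2,0.05)$ if they include it. Assumptions 1–3 hold throughout.

## 4 LONG-RUN DISCOUNT SELECTION

We first reduce QLFP to a competition between records. We then describe its limit and analyze the cases η = 1 and η < 1.

### 4.1 Records and Divergence

**Definition 1.** The *record* of discount $a$ before step $i$ is $M_a(i)=\sup_sQ(s,a)$. Put $M(i)=\max_aM_a(i)$. A discount attaining this maximum is a *leader*, and the other profitable discounts are *followers*. Step $i$ is *fresh* if $s_i$ exceeds all earlier scores. It is *regular* if it is fresh and its rating is positive.

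**Lemma 1.** *Records never decrease, and $Q(s,a)=M_a(i)$ for every $s$ above $s_0,\dots,s_{i-1}$. Only the record of $a=a_i$ can change at step $i$, and*
$$M_a(i+1)\le\max\{M_a(i),\,D_i(k_a+M(i))\}.\tag{1}$$
*At a regular step,*
$$M_a(i+1)=M_a(i)+\eta\big[D_i(k_a+M(i))-M_a(i)\big]^+.\tag{2}$$
*Once $M$ has increased, the leader is almost surely unique and belongs to $\mathcal P$.*

**Remark:** At a fresh step, the greedy discount is therefore the leader.

**Theorem 1.** *Almost surely, $0<\liminf M(n)/\sqrt n\le\limsup M(n)/\sqrt n<\infty$.*

**Remark:** The true values are at most $\bar k\max_a\lambda_a/\alpha$. Thus the estimates that QLFP uses at fresh steps move arbitrarily far from the truth.

### 4.2 The Limiting Frequencies

Although the records diverge, their differences stabilize.

**Definition 2.** The *deficit process* is a continuous-time jump process. Its state consists of a leader $\ell\in\mathcal P$ and deficits $x_a\ge0$ for $a\in\mathcal P$, with $x_\ell=0$. Put
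$$y_a=k_a+x_a,\qquad p_a(\ell)=\varepsilon/K+(1-\varepsilon)\mathbf 1\{a=\ell\}.$$
For each $a\in\mathcal P$ and $z\in(0,y_a)$, at rate $p_a(\ell)\lambda_a\,dz$, the record of $a$ rises by $\eta(y_a-z)$. The leader and the deficits from the highest record are then recomputed.

**Theorem 2.** *The deficit process has a unique stationary law. Let $\nu$ be the law of its leader, so that $\nu$ depends only on $(k_a,\lambda_a)_{a\in\mathcal A}$, $\eta$ and $\varepsilon$. Then $\nu_a>0$ exactly when $a\in\mathcal P$.*

*(i) If $\rho=0$, the fraction of steps at which $a$ leads converges almost surely to $\nu_a$. The fraction at which $a$ is used converges to $f_a=\varepsilon/K+(1-\varepsilon)\nu_a$. The profit per unit time converges to*
$$\Pi(f)=\frac{\sum_af_ak_a}{\sum_af_a/\lambda_a}.$$

*(ii) For general $\rho$, all limit points of the first fraction lie almost surely within $\omega(\rho)$ of $\nu_a$. Here $\omega(\rho)\to0$ as $\rho\to0$, with everything except the rating law held fixed.*

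**Remark:** The benchmark for $\Pi(f)$ is $\max_a\lambda_ak_a$, which is attained by a constant discount.

### 4.3 Unit Step Size: The Matching Law

**Theorem 3.** *If $\eta=1$, then for every $\varepsilon\in(0,1]$,*
$$\nu_a=\frac{\lambda_ak_a}{\sum_{b\in\mathcal P}\lambda_bk_b},\qquad a\in\mathcal P.$$

**Remark:** A sale under discount $a$ takes mean time $1/\lambda_a$ at high scores. The calendar time spent exploiting $a$ is therefore proportional to $k_a$, and does not depend on demand.

**Corollary 1.** *If $\rho=0$ and $\eta=1$, the long-run profit rate of QLFP is at least that of Q-learning with uniformly random tie-breaking.*

### 4.4 Smaller Step Sizes: The Squared-Margin Rule

Fix $\eta\in(0,1)$, suppose $|\mathcal P|\ge2$, and let $\varepsilon\to0$. A follower must now close its deficit in many stages, so changes of leader are rare. Put
$$\theta_a=\lambda_ak_a^2,\qquad\gamma=1-\eta,\qquad n=\Big\lfloor\frac{\ln(1/\varepsilon)}{2\ln(1/\gamma)}\Big\rfloor,\qquad N=\gamma^{-n},$$
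$$G=\Big(\frac{2\varepsilon}{K\eta^2}\Big)^n\frac{\gamma^{-n^2}}{(2n)!},\qquad P_{ab}=G\,(\theta_b/\theta_a)^n.$$
Then $\varepsilon N^2\asymp1$ and $\ln G\sim-n^2\ln(1/\gamma)$. Call a state of the deficit process *$a$-safe* if $a$ leads and $y_b\ge k_bN$ for every follower $b$. The next two bounds are uniform in the starting state and in $t$.

**Lemma 2.** *From an $a$-safe state, the probability that $a$ loses the lead by time $t$ is at most $(t/N)\,e^{o(n)}\max_{b\ne a}P_{ab}$.*

**Lemma 3.** *From any state, the probability of visiting a $b$-safe state by time $nN$ is at least $e^{-o(n)}\min_{a\ne b}P_{ab}$.*

The common factor $G$ cancels when these bounds are compared.

**Theorem 4.** *Suppose that $\theta_a$ has a unique maximizer $a^\circ$ on $\mathcal P$. Let $\theta_{(1)}>\theta_{(2)}$ be its two largest values. As $\varepsilon\to0$,*
$$1-\nu_{a^\circ}=\varepsilon^{\chi+o(1)},\qquad\chi=\frac{\ln(\theta_{(1)}/\theta_{(2)})}{\ln(1/(1-\eta))}.$$

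**Remark:** The margin counts twice because it sets both how often a discount raises its record and how far. The number of transactions tends to infinity before ε tends to zero. By Lemma 2, reaching this limit can take very long.

**Corollary 2.** *Let $\rho=0$ and $\eta\in(0,1)$.*

*(i) Under the conditions of Theorem 4, the profit rate tends to $\lambda_{a^\circ}k_{a^\circ}$ as $\varepsilon\to0$. The discount $a^\circ$ is no larger than any maximizer of $\lambda_ak_a$, and can earn an arbitrarily small fraction of the best rate.*

*(ii) Replace $k_a$ by $\sqrt{k_a^+}$ in the update. If $\lambda_ak_a$ has a unique maximizer, the true profit rate tends to $\max_a\lambda_ak_a$ as $\varepsilon\to0$.*

## 5 DISCOUNTED PROFIT

The discounted profit depends on the first $O(1/\alpha)$ transactions, during which reputation still affects demand. To retain this effect, let $\lambda(s,a)=\Lambda(\alpha s,a)$. Here $\Lambda(\cdot,a)$ is non-decreasing and lies between two positive constants. It may jump, as it does under star labels.

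For $a\in\mathcal P$ and $\sigma,r\ge0$, put
$$w_a=1-e^{-\Lambda(\sigma,a)k_a/r},\qquad g_a=k_a-\frac{r\,w_a}{\Lambda(\sigma,a)},$$
with $w_a=1$ at $r=0$. Put $w_a=g_a=0$ for $a\notin\mathcal P$, and define
$$f_a(\sigma,r)=\frac\varepsilon K+(1-\varepsilon)\frac{w_a}{\sum_bw_b}.$$

**Theorem 5.** *Suppose that $\eta=1$, $s_0=0$ and all ratings are positive. Let $r(\sigma)$ and $\tau(\sigma)$ be the absolutely continuous solution of*
$$r'=\sum_af_ag_a,\qquad\tau'=\sum_a\frac{f_a}{\Lambda(\sigma,a)},\qquad r(0)=\tau(0)=0.$$
*Then the discounted profit of QLFP satisfies*
$$\lim_{\alpha\to0}\alpha v=\int_0^\infty e^{-\tau(\sigma)}\sum_af_a(\sigma,r(\sigma))\,k_a\,d\sigma.$$
*For Q-learning with uniformly random tie-breaking, the same formula holds with $f_a=1/K$.*

**Remark:** The greedy discount starts out uniform on $\mathcal P$. It approaches the matching law as the rescaled record $r$ grows.

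## 6 EVALUATION WITH THE EBAY PARAMETERS

We evaluate the formulas at the parameters of [14], without simulation. These are $q=1$, $c=0.6$ and $\mathcal A=\{0,0.02,\dots,0.5\}$, with demand proportional to $(1+a)^\beta$.

**Corollary 3.** *In the setting of Theorem 5, take these parameters with $\varepsilon=0.1$ and $\beta=0$, and let demand depend on reputation in any admissible way. As $\alpha\to0$, QLFP earns between 1.36 and 1.74 times as much as Q-learning with uniformly random tie-breaking. It earns between 0.51 and 0.6525 times as much as never discounting.*

The experiments in [14] show a gain over Q-learning of up to 50%, which is largest when β is smallest. This agrees with Corollary 3. The agreement is only indicative, since [14] uses a positive α and some non-positive ratings, and does not specify its tie-breaking.

For $\eta<1$, note that $(1+a)^\beta(0.4-a)^2$ decreases on $[0,0.4]$ whenever $\beta\le5$. Theorem 4 then selects no discount. Yet at $\beta=5$, a 16% discount earns 26% more per unit time.

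**Lessons learned:** A large gain over Q-learning need not reflect learning about demand. It appears even when discounts have no effect, because loss-making prices cannot take the lead and high margins take it more often.

## 7 PROOFS OF LEMMAS AND THEOREMS

Let $\mathcal F_i$ be the history before $a_i$ is chosen, and let $\Delta$ denote the increment at step $i$. Positive constants $c,C$ may change from line to line.

**Proof of Lemma 1.** We use induction on $i$. Suppose that step $i$ writes the value $h$ at $(s_i,a)$. If $h>M_a(i)\ge0$, the projection copies $h$ to all higher scores. Otherwise no entry exceeds $M_a(i)$, and the entries above all visited scores still equal it. Hence $M_a(i+1)=\max\{M_a(i),h\}$.

The value $h$ is a convex combination of an entry at most $M_a(i)$ and a target at most $D_i(k_a+M(i))$. This gives (1). At a regular step both bounds are equalities, which gives (2).

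By (1), a discount with $k_a\le0$ cannot raise $M$, nor catch up with it once $M>0$. A new record is a non-constant affine function of the continuous variable $D_i$, so it almost surely creates no tie. □

**Proof of Theorem 1.** Above some score, positive ratings have probability bounded away from and above $1/2$. From any score the seller reaches that region with probability bounded below. Comparison with a biased random walk gives $s_i\to\infty$.

By the martingale strong law, non-positive ratings have upper density at most $\rho$. The number of fresh steps up to $n$ is at least $s_n-s_0$. Fresh steps therefore have lower density at least $1-2\rho$.

When $a=a_i\in\mathcal P$, put $Z_i=(k_a+M(i))(1-D_i)$. The target in (1) and (2) equals $M(i)+k_a-Z_i$. For $0\le z\le k_a+M(i)$,
$$\mathbb P[Z_i\le z\mid\mathcal F_i,a_i=a]=1-\Big(1-\frac z{k_a+M(i)}\Big)^{\lambda(s_i,a)/\alpha}.\tag{3}$$
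For fixed $B>0$, the conditional probability of $Z_i\le B$ thus lies between $c_B/(1+M(i))$ and $C_B/(1+M(i))$.

By (1), $\Delta M\le(k_a-Z_i)^+$ for $a\in\mathcal P$, and $\Delta M=0$ otherwise. Hence
$$\mathbb E[\Delta(M^2)\mid\mathcal F_i]\le C,\qquad\mathbb E[(\Delta(M^2))^2\mid\mathcal F_i]\le C(1+M(i)).$$
In particular $\mathbb EM(i)=O(\sqrt i)$. The martingale strong law now gives the following fact for $\mathcal F_{i+1}$-measurable variables $\xi_i$:
$$\mathbb E[\xi_i^2\mid\mathcal F_i]\le C(1+M(i))\ \Longrightarrow\ \frac1n\sum_{i<n}\big(\xi_i-\mathbb E[\xi_i\mid\mathcal F_i]\big)\to0\ \text{ a.s.}\tag{4}$$
Taking $\xi_i=\Delta(M^2)$ yields $\limsup M(n)^2/n\le C$.

Fix $a\in\mathcal P$. A regular step with $a_i=a$ and $Z_i\le k_a/2$ raises $M_a$ by at least $\eta k_a/2$. While $M$ stays bounded, every fresh step has probability bounded below of being such a step. The conditional Borel–Cantelli lemma therefore forces $M(i)\to\infty$.

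Applying the same event to the leader gives $\mathbb E[\Delta(M^2)\mid\mathcal F_i]\ge c$ at all late fresh steps. By (4), $\liminf M(n)^2/n>0$. □

**Proof of Theorem 2.** Let $X_i$ consist of the leader and the deficits $M(i)-M_a(i)$, $a\in\mathcal P$. We discard the finitely many steps before $M$ first increases. Define
$$\mu_n=\frac1n\sum_{i<n,\ i\text{ fresh}}\delta_{X_i}.$$
By (3), $\alpha M(i)$ times the conditional density of $Z_i$ tends to $\lambda_a$, uniformly on bounded intervals.

*Step 1: Tightness.* Fix $a\in\mathcal P$ and $B>0$. Let $E_i$ be the event that step $i$ is regular, $a_i=a$, $x_a\ge B$ and $Z_i\le B/2$. On $E_i$ the record of $a$ rises by at least $\eta B/2$. Thus
$$\frac{\eta B}2\sum_{i<n}M(i)\mathbf 1_{E_i}\le M(n)^2.$$
At late fresh steps with $x_a\ge B$, the conditional mean of $M(i)\mathbf 1_{E_i}$ is at least $cB$. Applying (4) gives
$$\limsup_n\mu_n(x_a\ge B)\le C/B^2,\tag{5}$$
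where $C$ depends neither on $B$ nor on the rating law.

*Step 2: The limiting equation.* Let $\varphi$ be continuous and vanish when some deficit exceeds $B$. Put $\xi_i=M(i)(\varphi(X_{i+1})-\varphi(X_i))$.

We claim that $\xi_i\ne0$ requires $a_i\in\mathcal P$ and $Z_i\le\bar k+B$. Indeed, the record of $a_i$ must rise, and either its old or its new deficit must be at most $B$. In both cases (1) shows that the target is at least $M(i)-B$.

Consequently (4) applies, and $\mathbb E[|\xi_i|\mid\mathcal F_i]\le C_B\|\varphi\|_\infty$. Since $M$ is monotone, summation by parts gives $|\sum_{i<n}\xi_i|\le2\|\varphi\|_\infty M(n)=o(n)$.

Let $\mathcal L$ be the generator of the deficit process. At a regular step, (2) raises the record by $\eta(y_a-Z_i)^+$. So at fresh steps,
$$\mathbb E[\xi_i\mid\mathcal F_i]=\alpha^{-1}\mathcal L\varphi(X_i)+O(\rho)+o(1).$$
The function $\mathcal L\varphi$ is bounded, because only $z\le\bar k+B$ contributes. It is continuous by dominated convergence.

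Non-fresh steps have upper density at most $2\rho$. Using a countable dense family of test functions, we conclude that almost surely every limit point $\mu$ of $\mu_n$ has mass in $[1-2\rho,1]$, has tails $O(B^{-2})$ as in (5), and satisfies
$$\Big|\int\mathcal L\varphi\,d\mu\Big|\le C_B\|\varphi\|_\infty\,\rho\quad\text{for all such }\varphi.\tag{6}$$

*Step 3: Uniqueness.* In the deficit process the highest record rises at bounded rate, by at most $\bar k$ each time. The process is therefore non-explosive. Its total jump rate $\Psi$ is bounded below and grows linearly in the deficits.

When $\rho=0$, the tail bound makes $\Psi\mu$ a finite measure, and (6) says that it is invariant for the embedded jump chain. Hence $\mu$ is stationary. Since we may take all ratings positive, this proves existence.

Fix $a\in\mathcal P$. From any state, finitely many jumps of $a$ make it the leader, with all other deficits above 1. A jump of a follower $b$ with deficit $x$ has positive density on new deficits in $(x-\eta k_b,x)\cap(0,\infty)$. Moving the followers in turn, the chain reaches every set of positive Lebesgue measure in $\{a\}\times(0,1)^{\mathcal P\setminus\{a\}}$ with positive probability.

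The jump chain is thus irreducible with respect to this measure. An irreducible chain with an invariant probability is recurrent, and its invariant measure is unique up to scale and dominates the irreducibility measure [11, Chapter 10]. This proves uniqueness and $\nu_a>0$.

*Step 4: Conclusion.* If $\rho=0$, then $\mu_n$ converges to the stationary law and fresh steps have density one. The strong law for the choices and the waiting times gives (i).

For (ii), take $\rho_j\to0$ and any measures satisfying the mass bound, the tail bound and (6) with $\rho_j$. They form a tight family, and by Step 3 every limit is the stationary law. Hence the worst deviation of the leader's law from $\nu$ tends to zero with $\rho$. Non-fresh steps add at most $2\rho$. □

**Proof of Theorem 3.** When $\eta=1$, follower $b$ takes the lead exactly when $z<k_b$. This happens at rate $(\varepsilon/K)\lambda_bk_b$, whatever the state. The leader is therefore a finite Markov chain, and weights proportional to $\lambda_bk_b$ satisfy detailed balance. □

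**Proof of Corollary 1.** At a fresh step, all entries of Q-learning at the current score equal $q_0$. Its limiting frequencies are therefore uniform. By the Cauchy–Schwarz inequality,
$$\Pi(\nu)=\frac{\sum_{\mathcal P}\lambda_ak_a^2}{\sum_{\mathcal P}k_a}\ge\frac{\sum_{\mathcal P}k_a}{\sum_{\mathcal P}1/\lambda_a}\ge\frac{\sum_{\mathcal A}k_a}{\sum_{\mathcal A}1/\lambda_a}.$$
The last expression is the rate of Q-learning. Since $f$ mixes $\nu$ with the uniform law, $\Pi(f)$ lies between the two ends of this chain. □

**Proof of Lemma 2.** While $a$ leads, its record advances as a compound Poisson process $A(t)$. The jumps are uniform on $(0,\eta k_a)$, and the mean speed is $u=p_a(a)\eta\theta_a/2$.

For a follower $b$, the variable $y_b$ increases with $A$. It also jumps from $y$ to $\gamma y+e$ at rate $\zeta\,de$ for $0<e<\eta y$, where $\zeta=\varepsilon\lambda_b/(K\eta)$. The follower takes over when it lands below $k_b$. We generate these jumps from a Poisson measure of intensity $\zeta\,dt\,de$ independent of $A$. Since $p_a(a)^n\to1$,
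$$(\zeta k_b^2/u)^n\,\gamma^{-n^2}/(2n)!=(1+o(1))P_{ab}.\tag{7}$$

Starting from $y_b\ge k_bN$, a takeover needs more than $n$ jumps. Number the last $n$ backwards, with times $t_1>\dots>t_n$ and marks $e_1,\dots,e_n$. Put $A_j=A(t_j)-A(t_{j+1})$. Unrolling the recursion shows that a takeover requires
$$\sum_{j=1}^n\gamma^{j-1}e_j+\sum_{j=1}^{n-1}\gamma^jA_j<k_b.\tag{8}$$

Let $U(dx)=\int_0^\infty\mathbb P[A(t)\in dx]\,dt$. The expected number of ordered $n$-tuples of Poisson points in $[0,t]$ that satisfy (8) is at most
$$t\,\zeta^n\int\mathbf 1\{(8)\}\prod_{j\le n}de_j\prod_{j<n}U(dA_j).$$

Wald's identity gives $U[0,x]\le(x+k_a)/u$. The integrand is non-increasing in each $A_j$, so we may replace $U$ by $(\mathrm{Leb}+k_a\delta_0)/u$.

Without the atoms, the region (8) is a simplex of volume $k_b^{2n-1}\gamma^{-n(n-1)}/(2n-1)!$. Choosing the atom in coordinate $j$ multiplies this by at most $2nk_a\gamma^j/k_b$. All choices together contribute a factor of at most
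$$\prod_{j\ge1}\big(1+2nk_a\gamma^j/k_b\big)=e^{O(\ln^2n)}.$$
By (7), the takeover probability is at most $(t/N)e^{o(n)}P_{ab}$. Summing over $b$ completes the proof. □

**Proof of Lemma 3.** We keep the notation of the preceding proof.

*Step 1: Reaching a safe state.* For each $d\in\mathcal P$ we have $\mathcal Ly_d\le C-c\varepsilon y_d^2$. Thus $h(t)=\mathbb Ey_d(t)$ satisfies $h'\le C-c\varepsilon h^2$. It follows that $h(t)\le C(N+1/(\varepsilon t))$ from any starting state. At time $N$, all $y_d$ are therefore at most $CN$ with probability at least $1/2$.

From such a state, with leader $a$, wait for time $2\bar kN/u$. With probability tending to one, $A$ advances by between $\bar kN$ and $3\bar kN$. Given this, no follower jumps with probability $\exp(-O(\varepsilon N^2))\ge c$. We then have an $a$-safe state with all $y_d\le C_1N$. If $a=b$ we are done.

*Step 2: A takeover by $b$.* Fix $\kappa\in(0,1/2)$. From now on constants may depend on $\kappa$. Choose a fixed integer $J\ge1$ with $\gamma^JC_1\le\kappa k_b$, and put $m=n+J$. The current value $y$ of $y_b$ satisfies
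$$\gamma^Jk_b\le\gamma^my\le\kappa k_b.$$

Extend the dynamics under leader $a$ by letting $y_b$ follow the same rule below $k_b$. This changes nothing before a takeover. Number the first $m$ jumps of $b$ backwards, at times $t_m<\dots<t_1$, and put $t_{m+1}=0$. Consider the event that no other follower jumps before $t_1$ and that, for all $j\le m$,
$$t_j-t_{j+1}\le T_j\triangleq C_2\gamma^{-j},\qquad\gamma^{j-1}e_j\le\eta\gamma^Jk_b,\qquad\sum_{l=1}^m\big(\gamma^{l-1}e_l+\gamma^lA_l\big)<(1-\kappa)k_b.\tag{9}$$

These marks are admissible, because $y_b\ge\gamma^{J-j}k_b$ just before jump $j$. The final value of $y_b$ is below $k_b$, so a takeover occurs by time $t_1$.

On this event, $t_1$ and all $y_d$ are $O(N)$. The probability density of the prescribed jumps is therefore $\zeta^m$ times a no-other-jump factor $\exp(-O(\varepsilon N^2))\ge c$. Put $U_j(dx)=\int_0^{T_j}\mathbb P[A(t)\in dx]\,dt$. The event has probability at least
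$$c\,\zeta^m\int\mathbf 1\{\text{the last two conditions in (9)}\}\prod_{j\le m}de_j\,U_j(dA_j).$$

Let $H_x$ be the first time $A$ exceeds $x$. For $x\le k_b\gamma^{-j}$, optional stopping and Chebyshev's inequality give, for large $C_2$,
$$U_j[0,x]=\frac{\mathbb E\,A(H_x\wedge T_j)}u\ge\frac xu\,\mathbb P[A(T_j)>x]\ge\frac{(1-\kappa)x}u.$$
The integrand is non-increasing in $A_j$ and vanishes for $A_j>k_b\gamma^{-j}$. We may thus replace each $U_j$ by $(1-\kappa)\mathrm{Leb}/u$.

The last condition in (9) defines a simplex of volume $((1-\kappa)k_b)^{2m}\gamma^{-m^2}/(2m)!$. The second condition removes a fraction at most $m(1-\eta\gamma^J)^{2m}=o(1)$ of it. The probability is therefore at least
$$c(1-\kappa)^{3m}(\zeta k_b^2/u)^m\frac{\gamma^{-m^2}}{(2m)!}\ \ge\ c(1-\kappa)^{3n}n^{-2J}P_{ab}.$$
The last step uses (7) and $\zeta\gamma^{-2n}\asymp1$.

*Step 3: Conclusion.* At the takeover all $y_d$ are $O(N)$. The waiting argument of Step 1 then gives a $b$-safe state with probability at least $c$. The total time is $O(N)$, which is below $nN$ for small $\varepsilon$. Since $\kappa$ is arbitrary, the lemma follows. □

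**Proof of Theorem 4.** Put $\Gamma=(\theta_{(1)}/\theta_{(2)})^n$. Start the deficit process in its stationary law, and divide time into windows of length $nN$.

By Lemma 3, each window contains a visit to an $a^\circ$-safe state with conditional probability at least $\pi=G\Gamma e^{-o(n)}$. Take $\lceil n^2/\pi\rceil$ windows, ending at time $t$. The probability of no such visit is at most $e^{-n^2}$. By Lemma 2, the probability of losing the lead between the first visit and $t$ is at most $(t/N)G\Gamma^{-1}e^{o(n)}=\Gamma^{-2}e^{o(n)}$. Hence $1-\nu_{a^\circ}\le\Gamma^{-2}e^{o(n)}$.

Conversely, let $b$ have $\theta_b=\theta_{(2)}$. Each window contains a visit to a $b$-safe state with conditional probability at least $G\Gamma^{-1}e^{-o(n)}$. By Lemma 2, we can take $(G\Gamma)^{-1}e^{-o(n)}$ windows such that, after a visit, $b$ keeps the lead to the end with probability at least $1/2$. This number of windows tends to infinity, because $\ln G\asymp-n^2$. Hence $1-\nu_{a^\circ}\ge\nu_b\ge\Gamma^{-2}e^{-o(n)}$.

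Finally, $\Gamma^{-2}=\varepsilon^{\chi+o(1)}$ and $e^{o(n)}=\varepsilon^{o(1)}$. □

**Proof of Corollary 2.** The limiting rate follows from Theorems 2 and 4. Let $a^*$ maximize $\lambda_ak_a$. Then $\theta_{a^\circ}\ge\theta_{a^*}$ and $\lambda_{a^*}k_{a^*}\ge\lambda_{a^\circ}k_{a^\circ}$, so $k_{a^\circ}\ge k_{a^*}$.

For margins $(1,\delta)$ and rates $(1,1/(2\delta^2))$ with $\delta<1/2$, the first discount is selected. It earns a fraction $2\delta$ of the best rate.

For (ii), the preceding proofs allow arbitrary real margins. With margins $\sqrt{k_a^+}$, the index $\theta_a$ becomes $\lambda_ak_a$. The case $|\mathcal P|=1$ is immediate from Theorem 2. □

**Proof of Theorem 5.** Fix $L$ and consider $i\le L/\alpha$. Then $r_i\triangleq\alpha M(i)$ is non-decreasing and at most $\alpha q_0+\bar kL$. The functions $w_a,g_a,f_a$ are Lipschitz in $(\Lambda,r)$ on the relevant compact set, and $\sum_bw_b\ge c$ there. In particular the differential equations have a unique solution.

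By (2), the leader is the last discount to have raised $M$. Discount $a\in\mathcal P$ raises $M$ with probability $1-(1+\alpha k_a/r_i)^{-\Lambda/\alpha}$, read as 1 when $r_i=0$. This equals $w_a+o(1)$ uniformly, as one sees by separating $r_i\ge\sqrt\alpha$ from $r_i<\sqrt\alpha$. The expected increase is
$$\mathbb E(k_a-r_iW_i)^++o(1)=g_a+o(1).$$
The initial tie lasts $O(1)$ steps in expectation and can be ignored.

Let $I_i$ indicate that $a$ leads. Then
$$\mathbb E[I_{i+1}-I_i\mid\mathcal F_i]=\frac\varepsilon K\Big(w_a-I_i\sum_bw_b\Big)+o(1).$$
Let $h_i$ be adapted, with uniformly bounded size and total variation. Multiply this identity by $\alpha h_i/\sum_bw_b$ and sum. The increments of $I$ contribute $O(\alpha)$ by summation by parts. The martingale terms contribute $O(\sqrt\alpha)$ by Doob's inequality. Hence
$$\max_{j\le L/\alpha}\Big|\alpha\sum_{i<j}h_i\Big(I_i-\frac{w_a}{\sum_bw_b}\Big)\Big|\to0\quad\text{in }L^1.\tag{10}$$

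Lipschitz functions of the monotone sequences $r_i$ and $\Lambda(\alpha i,b)$ have bounded variation. Apply (10) with $h_i=g_a$, and use Doob's inequality for the noise in the increments of $r_i$. Gronwall's inequality then gives $r_i-r(\alpha i)\to0$ uniformly in probability.

Taking $h_i=1/\Lambda(\alpha i,a)$ gives $\alpha t_i-\tau(\alpha i)\to0$ in the same sense. Taking $h_i=e^{-\tau(\alpha i)}k_a$, and using bounded convergence, gives the profit integral over $[0,L]$.

The remaining steps contribute $O(e^{-cL})$ to $\alpha v$, because $\mathbb Ee^{-\alpha t_i}\le(1+\alpha/\sup\Lambda)^{-i}$. Let $L\to\infty$. For Q-learning the discounts are independent and uniform, and the same calculation applies without (10). □

**Proof of Corollary 3.** When demand does not depend on the discount, $\tau$ is the same for all three policies. It suffices to compare mean margins.

On $\mathcal P$, the weight $w_a$ is non-decreasing in $k_a$, and $w_a/k_a$ is non-increasing. Chebyshev's sum inequality gives
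$$0.21=\frac1{|\mathcal P|}\sum_{\mathcal P}k_a\le\frac{\sum w_ak_a}{\sum w_a}\le\frac{\sum_{\mathcal P}k_a^2}{\sum_{\mathcal P}k_a}=\frac{41}{150}.$$
The uniform mean margin on $\mathcal A$ is $0.15$, so $\sum_af_ak_a\in[0.204,0.261]$. Dividing by $0.15$ and by $0.4$ gives the two claims. □

## 8 CONCLUSION

On an unbounded, growing score, forward projection turns Q-learning into a competition between records, and the estimates diverge. When ratings become almost always positive, the long-run choices follow explicit laws. Unit steps match frequencies to profit rates. Smaller steps with vanishing exploration select the maximizer of demand times squared margin, when it is unique, and taking square roots of the margins corrects this bias.

Two questions remain open. For a fixed positive share of non-positive ratings, we prove divergence and continuity at zero, but do not find the exact frequencies. For step sizes below one, we determine the long-run profit rate as exploration vanishes, but not the discounted profit.
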